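# Branching of resolvent flows for equilibrium problems on the dual space, and of convex gradient flows, in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

As its steps tend to zero, the resolvent algorithm for an unconstrained equilibrium problem on the dual of a Banach space $E$ becomes the equation $x'+AJx=0$. We study uniqueness for this equation and for the gradient flow $Jx'+\nabla\Phi(x)=0$. Let $E$ be finite-dimensional and strictly convex. For a real-analytic norm, the first equation has unique solutions for every continuous monotone $A$ if and only if $\dim E\le2$ or the unit sphere has positive curvature everywhere. For a $C^\infty$ norm, the second has unique solutions for every convex $C^1$ function $\Phi$ if and only if $\dim E\le2$ or $E$ is a Hilbert space. Finally, we show that uniqueness fails for both equations in every $L^p$ space of dimension at least three with $1<p<\infty$, $p\ne2$.

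**Mathematics Subject Classification:** 47H05; 47J35; 34A12; 46C15; 65J15.

**Keywords:** equilibrium problem, generalized resolvent, doubly nonlinear equation, gradient flow, nonuniqueness

## 1 Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J:E\to E^*$. Let $C\subset E$ be such that $J(C)$ is closed and convex, and let $f$ be a bifunction on $J(C)$. Takahashi and Zembayashi [1] introduced the following *equilibrium problem*: Find $\bar x\in C$ such that

$$f(J\bar x,Jy)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $EP(f)$.

In [2], Chen, Cho and Wan studied the algorithm

$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)u_n\big),\tag{1.2}$$

where $T_r$ is the resolvent of $f$, $\sum\alpha_n<\infty$, $\liminf\beta_n(1-\beta_n)>0$ and $\liminf r_n>0$. Under the usual assumptions on $f$, and when $EP(f)\neq\emptyset$, the sunny generalized nonexpansive retractions of $x_n$ onto $EP(f)$ converge to a solution $\omega$. If $J$ is weakly sequentially continuous, then also $x_n\rightharpoonup\omega$.

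In a Hilbert space more is true. The points $x_n$ and $\omega$ are nonexpansive functions of $x_0$, and for small steps the iterates follow a contraction semigroup [3, 4]. We ask whether a continuous semigroup lies behind (1.2) in other spaces.

Take $C=E$ and $f(p,q)=\langle Ap,q-p\rangle$, where $A:E^*\to E$ is continuous and monotone. Then $T_r=(I+rAJ)^{-1}$ is the resolvent of Ibaraki and Takahashi [5], and (1.2) discretizes

$$x'+AJx=0.\tag{1.3}$$

The bifunction $g(q)-g(p)$, with $g$ convex and $C^1$, corresponds to $A=\nabla g$. Exchanging the roles of the norm and the objective gives the gradient flow of a convex function $\Phi$ on $E$:

$$Jx'+\nabla\Phi(x)=0.\tag{1.4}$$

These are the two basic types of doubly nonlinear equation. DiBenedetto and Showalter [6] and Colli and Visintin [7] proved uniqueness theorems for such equations when one of the two operators is linear and self-adjoint. Alvarez et al. [8] treated flows of type (1.3) with locally Lipschitz data.

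For (1.4), the contraction theory of Ambrosio, Gigli and Savaré [9, Chapter 4] needs a convexity property of the squared distance which excludes non-Hilbert norms. Ohta and Sturm [10] showed that convexity of $\Phi$ indeed does not give contractivity. Uniqueness fails for elementary reasons if the norm is not strictly convex (see [11]). As far as I know, it has remained undecided for smooth strictly convex norms, even in finite dimensions.

The aim of this paper is to prove the following results.

- For a finite-dimensional space with an analytic norm, (1.3) is well posed for every $A$ exactly when $\dim E\le2$ or the unit sphere has positive curvature everywhere.
- For a finite-dimensional space with a $C^\infty$ norm, (1.4) has unique solutions for every convex $C^1$ function exactly when $\dim E\le2$ or $E$ is a Hilbert space. Otherwise there is a counterexample whose gradient is Hölder continuous with any prescribed exponent below $1$.
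- In $L^p$ with $p\neq2$ and dimension at least three, both equations branch. For a suitable convex objective, the solution $\omega$ selected by (1.2) is not equicontinuous in $x_0$ as the step tends to zero.

I do not classify norms of lower regularity.

Starting a solution from nothing by ever faster oscillations is a classical device; see, for instance, [12]. The uniqueness proof at regular points uses a variable quadratic energy, an idea used by Mielke and Theil [13] for rate-independent systems. The new ingredients are a lemma that fits a convex function to two tangent arcs, and oscillations that are compatible with convexity.

## 2 Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. In finite dimensions this means strictly convex and smooth, and $|\cdot|$ then denotes an auxiliary Euclidean norm. Smoothness or analyticity of a norm refers to $E\setminus\{0\}$. Solutions of (1.3) and (1.4) are $C^1$ curves defined forward in time.

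Put $F(x)=\frac12\|x\|^2$, so that $J=DF$, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

Where it exists, $H(x)=D^2F(x)$ is homogeneous of degree zero and satisfies $H(x)x=Jx$.

**Definition 2.1.** A point $x\ne0$ of a finite-dimensional space is *regular* if $F$ is $C^3$ near $x$ and $H(x)$ is positive definite. The latter means that the sphere through $x$ has positive Gauss curvature at $x$.

**Definition 2.2.** Let $\|x_*\|=1$, let $W$ be a two-dimensional subspace of $\ker Jx_*$, and put $V=\mathbb Rx_*\oplus W$.

(1) The pair $(x_*,W)$ is *singular of type* $(m_1,m_2)$, where $m_1,m_2>1$, if the following holds in some linear coordinates on $W$. With $L_\varepsilon=\operatorname{diag}(\varepsilon^{1/m_1},\varepsilon^{1/m_2})$, the functions

$$k_\varepsilon(y)=\frac{\|x_*+L_\varepsilon y\|-1}{\varepsilon}$$

are $C^\infty$ on an open disc $U\subset W$. As $\varepsilon\to0$, they converge uniformly on $U$, with all derivatives, to a function $k_0$ whose Hessian is positive definite and not constant.

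(2) The pair is *cubic* if $\dim E<\infty$, $F$ is $C^\infty$ near $x_*$, $H(x_*)$ is positive definite on $W$, and the polynomial $D^3F(x_*)(y,y,y)$ on $W$ is not divisible by $H(x_*)(y,y)$.

**Lemma 2.1.** (see [14, 15]) Let $0<\sigma\le1$, $c>0$ and $K\subset\mathbb R^d$. Suppose that $\varphi:K\to\mathbb R$ and $\xi:K\to\mathbb R^d$ satisfy

$$\varphi(x)-\varphi(y)-\langle\xi(y),x-y\rangle\ge c|\xi(x)-\xi(y)|^{1+1/\sigma},\quad\forall x,y\in K.$$

Then there is a convex function $\Phi$ on $\mathbb R^d$ with $\sigma$-Hölder gradient such that $\Phi=\varphi$ and $\nabla\Phi=\xi$ on $K$.

**Lemma 2.2.** (Maschke, Pick, Berwald; see [16, Chapter II]) Consider a connected $C^\infty$ surface in $\mathbb R^3$ with positive Gauss curvature. At each point, write it as a graph over its tangent plane. If the cubic Taylor term is always divisible by the quadratic one, then the surface lies in a quadric.

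**Lemma 2.3.** Let $3\le\dim E<\infty$.

(1) If the norm is analytic and some nonzero point is not regular, then $E$ has a singular pair.

(2) If the norm is $C^\infty$ and not Euclidean, then $E$ has a cubic pair.

**Proof.** (1) This is the planar case of a normal form of Schulz [17]; we include the argument. Choose a unit vector $x_*$ and $z\ne0$ with $H(x_*)z=0$. Then $z\in\ker Jx_*$, so we can choose $W\ni z$. The function $k(y)=\|x_*+y\|-1$ on $W$ is convex, analytic and positive for $y\neq0$.

Let $m_1$ be the least order to which $k$ vanishes at $0$ along a line. By convexity, the directions of greater order, together with $0$, form a proper subspace. Choose axes along which $k$ has order $m_1$ and the greatest order $m_2$. Then $m_1\ge2$, and $m_2>2$ because of $z$.

Convexity gives $0\le k(y)=O(|y_1|^{m_1}+|y_2|^{m_2})$. Hence the $k_\varepsilon$ are locally bounded, and the Taylor series of $k$ has no monomial $y_1^iy_2^j$ with $i/m_1+j/m_2<1$. So $k_\varepsilon$ converges locally, with all derivatives, to a convex polynomial $k_0\ge0$. It satisfies $k_0\circ L_\varepsilon=\varepsilon k_0$ and contains $y_1^{m_1}$ and $y_2^{m_2}$ with positive coefficients.

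We claim that $k_0(y)>0$ for $y\ne0$. If $m_1=m_2$, this holds because all directions have the same order. Otherwise a nonzero zero lies off the axes, so its $L_\varepsilon$-orbit is curved. The convex zero set then has interior points, which is impossible.

Thus $k_0$ grows superlinearly and $Dk_0$ is onto. By Sard's theorem, $D^2k_0$ is positive definite on some disc. It is not constant there, since $m_2>2$.

(2) By the parallelogram law, some three-dimensional subspace is not Euclidean. Its unit sphere $\Sigma$ has points of positive curvature; let $\Omega$ be a component of the set of these points. Near $x_*\in\Omega$, the sphere consists of the points $(1-s(y))x_*+y$, with $y$ tangent and

$$s(y)=\tfrac12H(x_*)(y,y)+\tfrac16D^3F(x_*)(y,y,y)+O(|y|^4).$$

If there is no cubic pair, then $\Omega$ lies in a quadric by Lemma 2.2. This is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets, so it has positive curvature everywhere. Hence $\Omega$ is closed in $\Sigma$, and $\Omega=\Sigma$. Being compact and symmetric, $\Sigma$ is an ellipsoid centred at $0$, a contradiction. $\square$

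For a run of (1.2), put $t_n=\sum_{j<n}(1-\beta_j)r_j$. Its *trace* is the function equal to $x_n$ on $[t_n,t_{n+1})$, and its *mesh* is $\sup r_n+\sum\alpha_n$.

**Lemma 2.4.** Let $\dim E<\infty$ and let $A$ be continuous and monotone. Consider a sequence of runs whose meshes tend to $0$ and whose starting points tend to $z$. Then a subsequence of the traces converges, locally uniformly on $[0,\infty)$, to a solution of (1.3) with $x(0)=z$ and $\|x(t)\|\le\|z\|+t\|A0\|$.

**Proof.** Pair $u_n+r_nAJu_n=x_n$ with $Ju_n$ and use monotonicity. This gives $\|u_n\|\le\|x_n\|+r_n\|A0\|$, whence $\|x_n\|\le\|x_0\|+t_n\|A0\|$.

On bounded time intervals, $AJu_n$ is therefore bounded and $u_n-x_n$ tends to zero uniformly with the mesh. So the traces satisfy $\bar x(t)=z-\int_0^tAJ\bar x+o(1)$, and the Arzelà–Ascoli theorem applies. $\square$

**Definition 2.3.** A $C^\infty$ function on $(0,t_*]$ is *tame* if each of its derivatives, including the function itself, is $O(t^{-N})$ for some $N$. It is *flat* if each derivative is $O(t^N)$ for every $N$; it is then extended by $0$ at $t=0$. We write $\mathcal P$ for the tame functions. A *weight* is a positive flat function $w$ with $w'/w\in\mathcal P$.

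If $w$ is a weight, the class $w\mathcal P$ consists of flat functions and is closed under differentiation.

**Lemma 2.5.** Let $X$ be finite-dimensional, $0<\sigma\le1$ and $\kappa=1+1/\sigma$. Let $\gamma,\delta:[0,t_*]\to X$ and $\xi,\eta:[0,t_*]\to X^*$ be continuous. Assume that $\gamma,\xi$ are tame, $\gamma'$ is bounded, and $\delta,\eta$ are flat. Put $q=\langle\eta,\delta\rangle$ and

$$B(t,s)=\int_s^t\langle\xi(\tau)-\xi(s),\gamma'(\tau)\rangle\,d\tau .$$

Suppose that, for a weight $w$ and a constant $c>0$:

(H1) $\langle\xi,\gamma'\rangle\le-c$ and $B(t,s)\ge c(t-s)^2$;

(H2) $q\ge cw$, and $q,\ \langle\xi',\delta\rangle,\ \langle\eta,\gamma'\rangle,\ \langle\eta,\delta'\rangle\in w\mathcal P$;

(H3) $|\xi(t)-\xi(s)|^\kappa=O((t-s)^2)$ and $|\eta|^\kappa=O(w)$.

Then, after decreasing $t_*$, there are a positive $\lambda\in1+w\mathcal P$ and a convex function $\Phi$ on $X$ with $\sigma$-Hölder gradient such that

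$$\nabla\Phi(\gamma)=\xi,\qquad\nabla\Phi(\gamma+\delta)=\lambda(\xi+\eta).$$

The arcs $\gamma$ and $\gamma+\delta$ meet only at $\gamma(0)$, and $\Phi$ has negative derivative along both.

**Proof.** Below, $o(1)$ is uniform in $s,t\in[0,t_*]$ as $t_*\to0$. Put $\gamma_0=\gamma$, $\gamma_1=\gamma+\delta$ and

$$\varphi_0(t)=\int_0^t\langle\xi,\gamma'\rangle,\qquad\varphi_1=\varphi_0+\langle\xi,\delta\rangle+\tfrac12q .$$

By (H2),

$$\varphi_1'-\langle\xi+\eta,\gamma_1'\rangle=\langle\xi',\delta\rangle-\langle\eta,\gamma'+\delta'\rangle+\tfrac12q'\in w\mathcal P .$$

The tame function $\langle\xi+\eta,\gamma_1'\rangle$ is at most $-c/2$ for small $t_*$. Hence

$$\lambda:=\varphi_1'/\langle\xi+\eta,\gamma_1'\rangle\in1+w\mathcal P .$$

Put $\xi_0=\xi$ and $\xi_1=\lambda(\xi+\eta)=\xi+\tilde\eta$. Then $\varphi_i'=\langle\xi_i,\gamma_i'\rangle<0$ and $\tilde\eta-\eta\in w\mathcal P$. Consequently $\tilde\eta$ is flat, and

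$$\langle\tilde\eta,\delta\rangle=q+o(w),\qquad\langle\tilde\eta,\gamma'\rangle\in w\mathcal P,\qquad|\tilde\eta|^\kappa=O(w).\tag{2.1}$$

Define

$$B_{ij}(t,s)=\varphi_i(t)-\varphi_j(s)-\langle\xi_j(s),\gamma_i(t)-\gamma_j(s)\rangle .$$

Then $B_{00}=B$, and direct substitution gives

$$\begin{aligned}
B_{11}&=B+\int_s^t\big[\langle\xi(\tau)-\xi(s),\delta'(\tau)\rangle+\langle\tilde\eta(\tau)-\tilde\eta(s),\gamma_1'(\tau)\rangle\big]\,d\tau,\\
B_{10}&=B+\tfrac12q(t)+\langle\xi(t)-\xi(s),\delta(t)\rangle,\\
B_{01}&=B-\tfrac12q(s)+\langle\tilde\eta(s),\delta(s)\rangle-\langle\tilde\eta(s),\gamma(t)-\gamma(s)\rangle.
\end{aligned}$$

Any bounded tame function $y$ satisfies, for some $N$ and all $t>0$, $s\ge0$,

$$\begin{aligned}
y(s)-y(t)&=O(t^{-N}|s-t|),\\
y(s)-y(t)-(s-t)y'(t)&=O(t^{-N}(s-t)^2).
\end{aligned}\tag{2.2}$$

For $s\ge t/2$ this is Taylor's formula. For $s<t/2$ it follows from boundedness and $|s-t|\ge t/2$.

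By (2.2) and the flatness of $\delta'$ and $\tilde\eta'$, the integral in $B_{11}$ is $o(1)(t-s)^2$. By (2.2) and (H2), the last term of $B_{10}$ is

$$O\big(t^{-N}w(t)|t-s|+t^{-N}|\delta(t)|(t-s)^2\big)=o(1)\big(w(t)+(t-s)^2\big),$$

since $t^{-N}\sqrt{w(t)}\to0$. In the same way, (2.1) shows that the last term of $B_{01}$ is $o(1)(w(s)+(t-s)^2)$. For small $t_*$ we obtain

$$\begin{gathered}
B_{ii}\ge\tfrac c4(t-s)^2,\\
B_{10}\ge\tfrac c4\big((t-s)^2+w(t)\big),\qquad B_{01}\ge\tfrac c4\big((t-s)^2+w(s)\big).
\end{gathered}\tag{2.3}$$

If $\gamma_i(t)=\gamma_j(s)$, then $B_{ij}(t,s)+B_{ji}(s,t)=0$. By (2.3), $t=s$, and either $i=j$ or $t=0$. So the values $\varphi_i$ and gradients $\xi_i$ are well defined on the union of the arcs.

Finally, (H3), (2.1), (2.3) and the Lipschitz continuity of $\tilde\eta$ give

$$|\xi_i(t)-\xi_j(s)|^\kappa=O(B_{ij}(t,s)).$$

Lemma 2.1 provides $\Phi$. $\square$

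## 3 Main results

We first give the cases of uniqueness, then the two constructions, and then the resulting classification.

**Theorem 3.1.** Let $\dim E<\infty$, let $A$ be continuous and monotone, and let $\Phi$ be convex and $C^1$.

(1) A solution of (1.3) is determined by its initial point for as long as it passes through regular points only.

(2) Suppose that $\dim E\le2$ or that every nonzero point is regular. Then (1.3) has exactly one solution $S(t)z$, $t\ge0$, from each $z\in E$, and $S(t)z$ is continuous in $(t,z)$. The traces of (1.2) converge to it locally uniformly as the mesh tends to $0$ and $x_0\to z$.

(3) If $\dim E\le2$, then solutions of (1.4) are determined by their initial points.

**Proof.** For each uniqueness assertion, it suffices to show that two solutions $x,\tilde x$ from a point $z$ agree for a short time.

*Stationary points.* If $AJz=0$ in (1.3), then

$$\frac d{dt}\phi(x,z)=2\langle x',Jx-Jz\rangle\le0,$$

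so $x\equiv z$. If $\nabla\Phi(z)=0$ in (1.4), then $z$ minimizes $\Phi$ while $\frac d{dt}\Phi(x)=-\|x'\|^2$, so again $x\equiv z$.

*Regular points.* For (1.3), put $d=\tilde x-x$ and $Q=H(x)(d,d)$. Monotonicity gives $\langle d',J\tilde x-Jx\rangle\le0$. Therefore

$$Q'\le2\big\langle d',H(x)d-(J\tilde x-Jx)\big\rangle+D^3F(x)(x',d,d).\tag{3.1}$$

Near a regular point the right side is $O(Q)$. Gronwall's lemma proves (1).

*The origin.* Suppose that all nonzero points are regular, $z=0$ and $A0\ne0$. Then $x'$, $\tilde x'$, $x/t$ and $\tilde x/t$ all tend to $-A0$ as $t\to0$. The tensor $D^3F$ is homogeneous of degree $-1$, and $D^3F(x)(x,\cdot,\cdot)=0$. So (3.1) gives

$$Q'\le O(t^{-1})\big(|d'|+|x'-x/t|\big)|d|^2\le Q/t$$

for small $t$. Thus $Q/t$ is nonincreasing. Since $Q=O(t^2)$, we get $Q=0$.

*Dimension at most two.* A one-dimensional space is a Hilbert space, where monotonicity gives uniqueness. Let $\dim E=2$. Both equations have the form $x'=b(x)$ with $b=-M\circ\nabla\Psi$, where $M$ is continuous and monotone and $\Psi$ is convex and $C^1$.

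Mollifying $M$ and $\Psi$ approximates $b$ locally uniformly by smooth fields with divergence $-\operatorname{tr}(DM_\varepsilon\,D^2\Psi_\varepsilon)\le0$. Hence the outward flux of $b$ from a region between two $C^1$ graphs is nonpositive.

We may assume $b(z)\ne0$ and choose coordinates with $b_1>0$ near $z$. The two solutions then trace graphs of $C^1$ functions $h_1,h_2$ of the first coordinate. If the graphs coincide, so do the solutions, by separation of variables.

Otherwise, after relabelling, there are $s_0<s_1$ with $h_1(s_0)=h_2(s_0)$ and $h_1<h_2$ on $(s_0,s_1]$. The field is tangent to both graphs, so its flux from the region between them is

$$\int_{h_1(s_1)}^{h_2(s_1)}b_1(s_1,y)\,dy>0 .$$

This is a contradiction.

Existence and convergence of the traces in (2) now follow from Lemma 2.4. Its bound on solutions, uniqueness and the Arzelà–Ascoli theorem give the continuity of $S$. $\square$

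**Theorem 3.2.** Let $E$, of any dimension, have a singular pair $(x_*,W)$ of type $(m_1,m_2)$. Let $0<\sigma\le1$ satisfy $1+1/\sigma>\max(m_1,m_2)$. Then there is a convex function $g$ on $E^*$ with $\sigma$-Hölder gradient such that the following statements hold.

(1) Equation (1.3) with $A=\nabla g$ has two solutions on an interval $[0,t_*]$ that start at $x_*$ and are disjoint for $t>0$.

(2) There is no family of continuous maps $S(t):E\to E$ such that, for every $z$, the curve $S(t)z$ solves this equation and starts at $z$.

(3) For a suitable constant $c$, let $\tilde g=\frac12(g-c)_+^2$ and $f(p,q)=\tilde g(q)-\tilde g(p)$. For $z\in V$, algorithm (1.2) with $x_0=z$, $\alpha_n=0$, $\beta_n=\beta\in(0,1)$ and $r_n=r$ converges to a point $\omega_r(z)\in EP(f)$. There are distinct $\omega^0,\omega^1\in EP(f)$ such that every neighbourhood of $x_*$ contains points $z^0,z^1\in V$ with

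$$\lim_{r\to0}\omega_r(z^i)=\omega^i,\qquad i=0,1.$$

**Proof.** Let $\iota:V\to E$ be the inclusion, so that $\iota^*J\iota$ is the duality mapping of $V$. For $g$ on $V^*$, the gradient of $g\circ\iota^*$ takes values in $V$. Hence solutions and runs that start in $V$ stay there and agree with those computed in $V$. We may therefore assume that $E=V$.

*Step 1: a periodic motion.* Write $G_y=D^2k_0(y)$. These forms are not all proportional. Otherwise, in suitable coordinates, $\partial_{12}k_0=0$ and $\partial_{11}k_0=\partial_{22}k_0$, which makes the Hessian constant. So there are $y,\hat y\in U$ and nonzero $z,\hat z\in W$ with

$$\frac{G_y(\hat z,\hat z)}{G_y(z,z)}>\frac{G_{\hat y}(\hat z,\hat z)}{G_{\hat y}(z,z)}.\tag{3.2}$$

Choose a smooth $1$-periodic curve $(Y,Z_0)$ in $U\times(W\setminus\{0\})$ that visits $(y,z)$, $(y,\hat z)$, $(\hat y,\hat z)$, $(\hat y,z)$ in this order, moving one component at a time. A dot will denote its derivative.

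The mean $\bar\psi$ of $\psi=G_Y(\dot Z_0,Z_0)/G_Y(Z_0,Z_0)$ is half the logarithm of the ratio of the two sides of (3.2). So $\bar\psi>0$. The curve $Z=Z_0\exp\int(\bar\psi-\psi)$ is periodic, and

$$G_Y(\dot Z,Z)=\bar\psi\,G_Y(Z,Z)>0 .$$

Put $M=\operatorname{diag}(1/m_1,1/m_2)$. For small $\mu,\nu>0$, the curves $Y_0=Y$ and $Y_1=Y+\nu Z$ lie in $U$, and

$$\min\,\big\langle\dot Z-\mu MZ,\ Dk_0(Y_1)-Dk_0(Y_0)\big\rangle>0.\tag{3.3}$$

*Step 2: the arcs.* Let $w(t)=e^{-\mu/t}$ and

$$x^i(t)=e^{-t}\big(x_*+L_{w(t)}Y_i(1/t)\big),\qquad i=0,1.$$

We apply Lemma 2.5 in $X=V^*$ with

$$\gamma=Jx^0,\qquad\gamma+\delta=Jx^1,\qquad\xi=-(x^0)',\qquad\xi+\eta=-(x^1)'.$$

Differentiation gives

$$-(x^i)'=e^{-t}\Big(x_*+t^{-2}L_w\big(\dot Y_i-\mu MY_i+t^2Y_i\big)\Big).\tag{3.4}$$

By the definition of $k_\varepsilon$ and Euler's identity for the norm,

$$\begin{aligned}
Jx^i|_W&=e^{-t}\big(1+wk_w(Y_i)\big)\,wL_w^{-1}Dk_w(Y_i),\\
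\langle x_*,Jx^i\rangle&=e^{-t}\big(1+wk_w(Y_i)\big)\big(1+wk_w(Y_i)-w\langle Y_i,Dk_w(Y_i)\rangle\big).
\end{aligned}\tag{3.5}$$

Since $\varepsilon\partial_\varepsilon k_\varepsilon(y)=\langle My,Dk_\varepsilon(y)\rangle-k_\varepsilon(y)$, the functions $k_w(Y_i)$ and $Dk_w(Y_i)$ of $t$ are tame. Split vectors and functionals into their $x_*$- and $W$-components. Then

$$\begin{aligned}
\xi&\in(e^{-t},\,L_w\mathcal P),&\eta&\in(0,\,L_w\mathcal P),\\
\gamma&\in(e^{-t}+w\mathcal P,\,wL_w^{-1}\mathcal P),\qquad&\delta&\in(w\mathcal P,\,wL_w^{-1}\mathcal P).
\end{aligned}$$

Both $L_w$ and $wL_w^{-1}$ are flat, because $m_1,m_2>1$. Hence $\delta$ and $\eta$ are flat. Also $\langle\xi,\gamma'\rangle\to-1$ and $\langle\xi'(s),\gamma'(t)\rangle\to1$ as $s,t\to0$. This proves (H1) for small $t_*$.

The four pairings in (H2) lie in $w\mathcal P$, because $L_w$ and $L_w^{-1}$ cancel. By (3.4) and (3.5),

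$$q=\nu e^{-2t}t^{-2}w\Big(\big\langle\dot Z-\mu MZ,\ Dk_0(Y_1)-Dk_0(Y_0)\big\rangle+o(1)\Big),$$

so (3.3) completes (H2). Finally, $\xi$ is Lipschitz and $|\eta|=O(t^{-2}w^{1/\max m_j})$, which gives (H3).

We obtain $g$ with $\nabla g(Jx^0)=-(x^0)'$ and $\nabla g(Jx^1)=-\lambda(x^1)'$. Replace $x^1$ by $x^1\circ\tau$, where $\tau'=\lambda(\tau)$ and $\tau(0)=0$. Both curves then solve (1.3), and (1) follows.

*Step 3: instability.* For small $t>0$, the point $x^i(t)$ is regular. Indeed, $H=DN\otimes DN+N\,D^2N$ with $N=\|\cdot\|$. At this point $D^2N$ annihilates the radial direction, and it is positive definite on $W$ because $D^2k_w$ is.

By Theorem 3.1(1), a family as in (2) would satisfy $S(t)x^i(s)=x^i(s+t)$ for small $s,t>0$. Letting $s\to0$ gives $x^0(t)=x^1(t)$, a contradiction. This proves (2).

For (3), choose $c$ slightly below $g(Jx_*)$. The decreasing functions $g(Jx^i(t))$ reach $c$ at times $s_i>0$. The points $\omega^i=x^i(s_i)$ are distinct and belong to $EP(f)$. Since $\dim V<\infty$, the limits $\omega_r(z)$ exist by [2, Theorem 3.2].

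Take $z^i=x^i(s)$ with $0<s<s_i$. The solution of (1.3) for $A=\nabla\tilde g$ from $z^i$ is $x^i\circ\tau$, where $\tau'=g(Jx^i(\tau))-c$ and $\tau(0)=s$. It is unique by Theorem 3.1(1), and it tends to $\omega^i$.

By Lemma 2.4, $\inf_n\phi(x_n,\omega^i)\to0$ as $r\to0$. As $\alpha_n=0$, the sequence $\phi(x_n,\omega^i)$ is nonincreasing (see the proof of [2, Theorem 3.1]). Hence $\phi(\omega_r(z^i),\omega^i)\to0$, which proves (3). $\square$

In (1.3), the natural metric $H(x)$ depends on the position, so it has bounded variation near a regular point. In (1.4), the natural metric is $H(x')$, and the velocity may have infinite variation. This is why positive curvature does not prevent the next construction.

**Theorem 3.3.** Let $E$ have a cubic pair and let $0<\sigma<1$. Then there is a convex function $\Phi$ on $E$ with $\sigma$-Hölder gradient for which (1.4) has two solutions on an interval $[0,t_*]$ that start at $0$ and are disjoint for $t>0$.

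**Proof.** *Step 1: a loop of directions.* The form $H(x_*)$ is positive definite on $V$ and makes $x_*$ orthogonal to $W$. Use it to identify $W$ isometrically with $\mathbb C$. Every real cubic form on $\mathbb C$ has a decomposition

$$D^3F(x_*)(y,y,y)=\operatorname{Re}(\zeta y^3)+|y|^2\ell(y)\tag{3.6}$$

with $\ell$ real-linear. The hypothesis says that $\zeta\ne0$. Define a curve $\Theta$ in $W$ by $\Theta(0)=0$ and

$$\dot\Theta(\theta)=\varrho(\theta)e^{i\theta},\qquad\varrho(\theta)=1-\frac{\operatorname{Re}(\zeta e^{3i\theta})}{2|\zeta|}\ge\frac12 .$$

It is $2\pi$-periodic, since $\varrho$ has no first harmonic. Its unit normal is $n(\theta)=ie^{i\theta}$. Polarizing (3.6) gives

$$\chi(\theta):=D^3F(x_*)(\dot\Theta,n,n)=\varrho(\theta)\Big(-\operatorname{Re}(\zeta e^{3i\theta})+\tfrac13\ell(e^{i\theta})\Big).$$

The mean of $\chi$ is therefore $\bar\chi=|\zeta|/4>0$.

*Step 2: the first arc.* As $\kappa=1+1/\sigma>2$, we can choose $a>2$ with $\kappa a/(a+2)\ge2$. Put

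$$\theta(t)=-\frac{t^{-a-1}}{a+1},\qquad v(t)=x_*+t^a\Theta(\theta(t)),\qquad u=\frac v{\|v\|},$$

$$\gamma(t)=\int_0^te^{-s}u(s)\,ds,\qquad\xi=-J\gamma'=-e^{-t}Ju .$$

These functions are tame, and

$$v'=t^{-2}\big(\dot\Theta(\theta)+O(t^{a+1})\big).\tag{3.7}$$

For $0\le s<t$ it follows that

$$|u(t)-u(s)|=O\big(\min\{t^a,\ t^{-2}(t-s)\}\big)=O\big((t-s)^{a/(a+2)}\big).\tag{3.8}$$

This gives the first part of (H3).

Since $u$ has norm one, Taylor's formula for $F$ gives

$$1-\langle u(\tau),Ju(s)\rangle=O(|u(\tau)-u(s)|^2).$$

By (3.8) and $a>2$, this is $o(1)|\tau-s|$ as $t_*\to0$. Hence

$$\begin{aligned}
\langle\xi(\tau)-\xi(s),\gamma'(\tau)\rangle
&=e^{-\tau}(e^{-s}-e^{-\tau})-e^{-\tau-s}\big(1-\langle u(\tau),Ju(s)\rangle\big)\\
&=(1+o(1))(\tau-s).
\end{aligned}$$

Together with $\langle\xi,\gamma'\rangle=-e^{-2t}$, this proves (H1).

*Step 3: the separation.* Write $H_t=H(v(t))=H(\gamma'(t))$. Let $b(t)\in V$ be the vector close to $n(\theta(t))$ that satisfies

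$$H_t(b,v)=H_t(b,v')=0,\qquad H_t(b,b)=1 .$$

It is a smooth function of $(v,t^2v')$, which stays in a compact set of linearly independent pairs. So $b$ is tame, and $b=n(\theta)+O(t^a)$ by (3.7).

Define $\delta=\rho b$, where $\rho>0$ solves

$$\frac{\rho'}\rho=\tfrac12D^3F(v)(v',b,b)-1=\frac{\chi(\theta(t))}{2t^2}+O(1).\tag{3.9}$$

Write $\chi-\bar\chi=\dot\Lambda$ with $\Lambda$ periodic. Then $t^{-2}\dot\Lambda(\theta(t))=t^a\frac d{dt}\Lambda(\theta(t))$ has a bounded primitive, by integration by parts. Thus

$$\log\rho(t)=-\frac{|\zeta|}{8t}+O(1).\tag{3.10}$$

So $\rho$ and $w=\rho^2$ are weights, and $\delta$ is flat.

Differentiating $H_t(b,b)=1$ gives $2H_t(b',b)=-D^3F(v)(v',b,b)$. By (3.9),

$$H_t(\delta',\delta)=-w.\tag{3.11}$$

Both $\xi$ and $\xi'$ are linear combinations of $Jv=H_tv$ and $H_tv'$. Therefore

$$\langle\xi,\delta\rangle=\langle\xi',\delta\rangle=0,\qquad\text{and so}\qquad\langle\xi,\delta'\rangle=0.\tag{3.12}$$

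*Step 4: the second arc.* Put $\eta=J\gamma'-J(\gamma'+\delta')$. Taylor's formula with integral remainder gives

$$\eta\in-H_t\delta'+w\mathcal P\subset\rho\mathcal P .$$

Thus $\eta$ is flat, $\langle\eta,\delta'\rangle\in w\mathcal P$, and $|\eta|^\kappa=O(w)$ because $\kappa>2$.

By (3.11), $q=\langle\eta,\delta\rangle\in w+\rho w\mathcal P$, so $q\ge w/2$ for small $t$. Since $H_t\gamma'=-\xi$, (3.12) gives $H_t(\delta',\gamma')=0$, and hence $\langle\eta,\gamma'\rangle\in w\mathcal P$. This completes (H2) and (H3).

Lemma 2.5 provides $\Phi$ with

$$\nabla\Phi(\gamma)=-J\gamma',\qquad\nabla\Phi(\gamma+\delta)=-J\big(\lambda(\gamma+\delta)'\big).$$

Let $\tau'=\lambda(\tau)$ and $\tau(0)=0$. Then $\gamma$ and $(\gamma+\delta)\circ\tau$ are the required solutions. $\square$

**Theorem 3.4.**

(1) Let $\dim E<\infty$ and let the norm be analytic. The following statements are equivalent:

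- (a) $\dim E\le2$, or the unit sphere has positive Gauss curvature everywhere;
- (b) for every continuous monotone $A$, (1.3) has unique solutions, which form a continuous semigroup approximated by (1.2);
- (c) (1.3) has unique solutions whenever $A$ is the gradient of a convex $C^1$ function.

(2) Let $\dim E<\infty$ and let the norm be $C^\infty$. Then (1.4) has unique solutions for every convex $C^1$ function $\Phi$ if and only if $\dim E\le2$ or $E$ is a Hilbert space.

(3) Let $3\le\dim E\le\infty$ and let the norm be $C^\infty$ on every three-dimensional subspace. Then $Jx'+\partial\Phi(x)\ni0$ has at most one solution from each point, for every Lipschitz convex $\Phi$, if and only if $E$ is a Hilbert space.

**Proof.** In (1), Theorem 3.1 shows that (a) implies (b), and clearly (b) implies (c). If (a) fails, then Lemma 2.3(1) and Theorem 3.2 contradict (c).

In a Hilbert space, the distance between two gradient curves of a convex function is nonincreasing. The rest of (2) follows from Theorem 3.1(3), Lemma 2.3(2) and Theorem 3.3.

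For (3), suppose that $E$ is not a Hilbert space. Apply Lemma 2.3(2) and Theorem 3.3 in a non-Euclidean three-dimensional subspace $V$, obtaining $\Phi_V$ and solutions $x^0,x^1$. With $J$ the duality mapping of $E$, put

$$\Phi(x)=\sup_{i,\,t}\Big[\Phi_V(x^i(t))-\big\langle x-x^i(t),J(x^i)'(t)\big\rangle\Big].$$

This function is Lipschitz and convex. On $V$, each bracket is a supporting affine function of $\Phi_V$. Hence $\Phi=\Phi_V$ on both arcs, and $-J(x^i)'\in\partial\Phi(x^i)$. $\square$

**Remark 3.1.** The restriction $\sigma<1$ in Theorem 3.3 cannot be removed. If every nonzero point is regular, then $J^{-1}$ is Lipschitz, so a Lipschitz gradient gives uniqueness by the Picard–Lindelöf theorem.

**Remark 3.2.** The solutions in Theorem 3.3 satisfy $\frac d{dt}\Phi(x)=-\|x'\|^2=-\|\nabla\Phi(x)\|^2$. They are therefore curves of maximal slope in the sense of [9]. Their speeds are bounded away from zero, so a change of time also gives nonuniqueness for $\|x'\|^{m-2}Jx'+\nabla\Phi(x)=0$, for every $m>1$.

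## 4 Test case

We now check both hypotheses of Definition 2.2 explicitly in the Lebesgue spaces.

**Example 4.1.** Let $E=L^p$ have dimension at least three, with $1<p<\infty$ and $p\ne2$. Three disjointly supported unit vectors span an isometric copy $V$ of $\ell_p^3$. This copy is the range of a projection $P$ of norm one.

*The resolvent flow.* Take $x_*=(0,0,1)$ and $W=\{y_3=0\}$. With $m_1=m_2=p$,

$$k_\varepsilon(y)=\frac{\big(1+\varepsilon(y_1^p+y_2^p)\big)^{1/p}-1}{\varepsilon}\longrightarrow\frac{y_1^p+y_2^p}{p}$$

with all derivatives, on any disc whose closure lies in the open positive quadrant. The limit has the positive definite, nonconstant Hessian $(p-1)\operatorname{diag}(y_1^{p-2},y_2^{p-2})$.

So the pair is singular, and all three conclusions of Theorem 3.2 hold in $L^p$. For $p<2$, the gradient $\nabla g$ can be taken Lipschitz. For $p>2$, it can be taken $\sigma$-Hölder for any $\sigma<1/(p-1)$.

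*The gradient flow.* In $V$, take $x_*=3^{-1/p}(1,1,1)$ and $W=\{y_1+y_2+y_3=0\}$. For $y=3^{-1/p}z\in W$, the binomial expansion gives

$$H(x_*)(y,y)=\frac{p-1}3\sum_jz_j^2,\qquad D^3F(x_*)(y,y,y)=\frac{(p-1)(p-2)}3\sum_jz_j^3 .$$

The unit circle of the first form is $z_j=\sqrt{2/(p-1)}\,\cos(\theta+2\pi j/3)$. On it, the second form equals $\zeta\cos3\theta$, where

$$\zeta=\frac{p-2}{\sqrt{2(p-1)}}\ne0 .$$

So the pair is cubic, and Theorem 3.3 gives a function $\Phi$ on $V$. Since $J|_V=P^*J_V$, the same two curves solve (1.4) in $L^p$ for $\Phi\circ P$.

Thus, for each $\sigma<1$, there is a convex function on $L^p$ with $\sigma$-Hölder gradient whose gradient flow branches. By (3.10), the displacement $\delta(t)$ between the two arcs has size comparable to

$$\exp\left(-\frac{|p-2|}{8\sqrt{2(p-1)}\;t}\right).$$

## References

1. Takahashi, W, Zembayashi, K: A strong convergence theorem for the equilibrium problem with a bifunction defined on the dual space of a Banach space. In: Proceedings of the 8th International Conference on Fixed Point Theory and its Applications, pp. 197–209. Yokohama Publishers (2008)
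2. Chen, JW, Cho, YJ, Wan, Z: Shrinking projection algorithms for equilibrium problems with a bifunction defined on the dual space of a Banach space. *Fixed Point Theory Appl.* **2011**, 91 (2011)
3. Brézis, H: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland (1973)
4. Crandall, MG, Liggett, TM: Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer J Math.* **93**, 265–298 (1971)
5. Ibaraki, T, Takahashi, W: A new projection and convergence theorems for the projections in Banach spaces. *J Approx Theory.* **149**, 1–14 (2007)
6. DiBenedetto, E, Showalter, RE: Implicit degenerate evolution equations and applications. *SIAM J Math Anal.* **12**, 731–751 (1981)
7. Colli, P, Visintin, A: On a class of doubly nonlinear evolution equations. *Comm Partial Differential Equations.* **15**, 737–756 (1990)
8. Alvarez, F, Bolte, J, Brahic, O: Hessian Riemannian gradient flows in convex programming. *SIAM J Control Optim.* **43**, 477–501 (2004)
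9. Ambrosio, L, Gigli, N, Savaré, G: *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edn. Birkhäuser (2008)
10. Ohta, S, Sturm, KT: Non-contraction of heat flow on Minkowski spaces. *Arch Ration Mech Anal.* **204**, 917–944 (2012)
11. Ambrosio, L, Gigli, N: A user's guide to optimal transport. In: Lecture Notes in Mathematics, vol. 2062, pp. 1–155. Springer (2013)
12. Colombini, F, Jannelli, E, Spagnolo, S: Non-uniqueness in hyperbolic Cauchy problems. *Ann of Math.* **126**, 495–524 (1987)
13. Mielke, A, Theil, F: On rate-independent hysteresis models. *NoDEA Nonlinear Differential Equations Appl.* **11**, 151–189 (2004)
14. Azagra, D, Mudarra, C: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proc Lond Math Soc.* **114**, 133–158 (2017)
15. Azagra, D, Le Gruyer, E, Mudarra, C: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J Funct Anal.* **274**, 3003–3032 (2018)
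16. Nomizu, K, Sasaki, T: *Affine Differential Geometry.* Cambridge University Press (1994)
17. Schulz, H: Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ Math J.* **40**, 1267–1275 (1991)
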